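# Generalisation Error Limits for Dual Linear Classifiers: No Borel Kernel PAC-Learns the Intersection of Two Halfspaces in $\mathbb{R}^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine outputs an expansion of one kernel about its training points. Sparsity of this expansion guarantees generalisation without any assumption on the margin or on the dimension of feature space. We ask how much can be learned in this way, in the distribution-free model, with an arbitrary Borel kernel fixed before the data are seen.

For every such kernel on $\mathbb{R}^3$, every sample size and every $\varepsilon>0$, there is a distribution labelled by an intersection of two halfspaces on which *every* expansion about the training points has error at least $1/8-\varepsilon$. From dimension four on the bound is $1/4-\varepsilon$, and the quadratic kernel matches it. For a Boolean function $F$ of $s$ halfspaces in dimension at least $s+3$, the best worst-case error over all Borel kernels, algorithms and sample sizes is exactly $(1-\gamma(F))/2$, where $\gamma(F)$ is the margin of $F$ as a vote of parities.

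Consequently, in dimension three or more, parities are the only Boolean functions of halfspaces that such machines can PAC-learn, and no change of Borel kernel boosts the weak learner for intersections. The main tool is a restriction theorem: in dimension at least three, Borel functions that are independent over the polynomials remain so on a generic hyperplane. The hard distributions depend on the kernel and the sample size, and their margins may be extremely small.

## 1 Introduction

The Support Vector Machine, the Relevance Vector Machine and the kernel perceptron all return a classifier in dual form, that is, a linear combination of kernel functions centred at training points. Graepel, Herbrich and Shawe-Taylor [7] studied this form for a general learning algorithm and bounded the error by the number of non-zero coefficients. They also deduced from Novikoff's theorem [16] that a large margin forces a sparse consistent expansion to exist. Optimal versions of such guarantees are now known [8, 9].

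Sparsity requires neither a margin nor a finite-dimensional feature space. On the positive half-line, the single kernel $\min(x,x')$ fits every sample labelled by a union of $r$ intervals with $O(r)$ terms, however close the points are. This is possible because the centres adapt to the distribution. One might therefore hope that each simple geometric class has a kernel under which its samples are sparse.

Earlier negative results leave this possibility open. Ben-David, Eiron and Simon [2], Forster [6] and Alon, Moran and Yehudayoff [1] bound the dimension or margin of fixed embeddings. Warmuth and Vishwanathan [23] and Kamath, Montasser and Srebro [11] obtain lower bounds for kernel methods that grow with a size parameter of the class.

For intersections of two halfspaces, Minsky and Papert [14] and Sherstov [20] bound the degree of *polynomial* representations. Bun, Mande and Thaler [4] show that intersection can increase the embedding dimension quasi-polynomially. Hatami et al. [10] ask whether such classes, in a fixed input dimension, embed into halfspaces of bounded dimension. They show that the standard lower bound methods cannot decide this.

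We prove that no Borel kernel learns intersections of two halfspaces in $\mathbb{R}^3$, whatever the algorithm and however large the sample. In higher dimensions we find the exact limit for every Boolean combination of halfspaces, and a polynomial kernel attains it. As a special case, the question of [10] has a negative answer for Borel embeddings of the whole input space. Its version for finite sign matrices is not settled here.

Section 2 fixes the setting and Section 3 states the error bounds. Section 4 presents the two geometric results behind them. Section 5 draws the consequences for sparsity, boosting and embeddings. The longer proofs are in Section 7.

## 2 Preliminaries

A *kernel* is any Borel function $k:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$. It need not be symmetric, positive definite or continuous. A *$d$-sparse expansion* on a set $X$ is a function

$$f(x)=\alpha_0+\sum_{j=1}^{d}\alpha_j k(x,x_j),\qquad x_1,\dots,x_d\in X .$$

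We put $\operatorname{sign}(0)=+1$. For a target $c$ and an input distribution $\mathsf P$, the generalisation error is $R[f]=\mathsf P(\operatorname{sign}f\ne c)$.

A *kernel learner* $L$ maps an iid labelled sample $Z$ of size $m$ to an expansion $f_{L(Z)}$ on the training inputs. The *limiting error* of a class $\mathcal C$ is

$$R^*(\mathcal C)=\inf_{k,m,L}\ \sup_{c\in\mathcal C,\ \mathsf P}\ \mathbf E_Z\,R[f_{L(Z)}].$$

It is zero whenever some kernel learner PAC-learns $\mathcal C$.

For $F:\{\pm1\}^s\to\{\pm1\}$, let $\mathcal C_n(F)$ consist of the targets $F(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_s)$ with $\ell_1,\dots,\ell_s$ affine on $\mathbb{R}^n$. Write $\mathcal W_n$ for the intersections of two halfspaces. All these classes have finite VC dimension, so they are PAC-learnable without kernels [3].

Let $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. The *margin of $F$* (see [5]) is

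$$\gamma(F)=\max_{\|a\|_1\le1}\ \min_\sigma\ F(\sigma)\sum_S a_S\chi_S(\sigma)=\min_\mu\ \max_S\ \big|\mathbf E_\mu[F\chi_S]\big| . \tag{2.1}$$

Here $\mu$ ranges over distributions on $\{\pm1\}^s$, and the second equality is the minimax theorem.

**Genericity.** A property holds *generically* if it fails only on a meagre set, that is, a countable union of nowhere dense sets. A *flat* is an affine subspace, and a *box* is a product of non-empty open sets. We use three standard facts [12, §8].

1. A non-meagre Borel set is comeagre in some non-empty open set.
2. A Borel function is continuous when restricted to a suitable comeagre set.
3. (Kuratowski–Ulam.) A Borel subset of a product is comeagre if and only if its generic section is comeagre.

The third fact lets us exchange generic quantifiers in a Borel condition. It also applies to submersions of manifolds, which are locally projections. For example, a generic point of a generic flat is a generic point of $\mathbb{R}^n$.

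Let $A$ and $A'$ be open subsets of flats.

- Borel functions $g_1,\dots,g_r$ are *free* on $A$ if every non-trivial linear combination has a meagre zero set in $A$.
- A Borel map $\rho:A\to\mathbb{R}^p$ is *polynomially free* if $\langle P,\rho\rangle$ has a meagre zero set for every non-zero vector $P$ of polynomials on the flat.
- The kernel has *finite rank* on $A\times A'$ if generically there $k(x,x')=\sum_{a\le r}g_a(x)g'_a(x')$, with Borel factors.
- The kernel is *wild* on $A\times A'$ if it has finite rank on no sub-box.

All four properties pass to smaller open sets.

**Lemma 1 (Determinant lemma).** *(a) The functions $g_1,\dots,g_r$ are free on $A$ if and only if $\det(g_a(x_b))\neq0$ for generic $(x_1,\dots,x_r)\in A^r$.*

*(b) The kernel is wild on $A\times A'$ if and only if, for every $r$, the $r\times r$ determinant $\det(k(x_a,x'_b))$ is generically non-zero.*

## 3 Error Bounds

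### 3.1 The Case of Two Halfspaces

**Theorem 2 (Intersection bound).** *Let $n\ge3$, let $k$ be a Borel kernel on $\mathbb{R}^n$, and fix $d\ge1$ and $\varepsilon>0$. There are a target in $\mathcal W_n$ and a finite set $X$, disjoint from the two bounding hyperplanes, such that under the uniform distribution on $X$ every $d$-sparse expansion $f$ on $X$ satisfies*

$$R[f]\ \ge\ \begin{cases}1/8-\varepsilon & \text{if } n=3,\\ 1/4-\varepsilon&\text{if } n\ge4.\end{cases}$$

With $d=m$ this covers every kernel learner, sparse or dense, and holds for every draw of the sample. It even covers a learner that knows the target and chooses its $m$ centres anywhere in the support.

### 3.2 The General Case

**Theorem 3 (Exact limiting error).** *Let $F:\{\pm1\}^s\to\{\pm1\}$.*

*(a) Let $n\ge s+3$. For every Borel kernel on $\mathbb{R}^n$, every $d$ and every $\varepsilon>0$, there are a target in $\mathcal C_n(F)$ and a finite set $X$ such that, under the uniform distribution on $X$, every $d$-sparse expansion on $X$ has error at least $\frac12(1-\gamma(F))-\varepsilon$.*

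*(b) Let $n\geq1$ and $k(x,x')=(1+\langle x,x'\rangle)^s$. Every sample labelled by a member of $\mathcal C_n(F)$ has an $\binom{n+s}{s}$-sparse expansion with training error at most $\frac12(1-\gamma(F))$.*

*Consequently,*

$$R^*(\mathcal C_n(F))=\frac{1-\gamma(F)}{2}\qquad\text{for } n\ge s+3. \tag{3.1}$$

*Proof of (b) and (3.1).* Raise the $\ell_i$ slightly, so that none vanishes on the sample and no label changes. Apply (2.1) to the empirical distribution of their signs. Some polynomial $\pm\prod_{i\in S}\ell_i$ then has the stated training error.

Project its weight vector onto the span of the sample in feature space. This preserves its values on the sample, and the span has a basis of at most $\binom{n+s}{s}$ sample points. This proves (b).

The feature space has finite dimension, so training errors converge uniformly to generalisation errors [3]. This gives "$\le$" in (3.1), for every $n$. Part (a) with $d=m$ gives "$\ge$". □

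For the conjunction of $s$ inputs, the Fourier coefficients have $\ell_1$ norm $3-2^{2-s}$, so $\gamma\ge(3-2^{2-s})^{-1}$. Equality follows from the distribution $\mu$ that gives the all-ones input $2^{s-1}-1$ times the mass of each other input. For majority with $s$ odd, the uniform distribution shows $\gamma\le 1/\sqrt s$. Thus, for $n\ge s+3$:

| Target | Limiting error |
|---|---|
| parity of $s$ halfspaces | $0$ |
| intersection of $s$ halfspaces | $\dfrac{2^{s-1}-1}{3\cdot2^{s-1}-2}$ |
| majority of $s$ halfspaces, $s$ odd | at least $\dfrac12-\dfrac1{2\sqrt s}$ |

For intersections of $2,3,\dots$ halfspaces the values are $1/4,\ 3/10,\dots$, tending to $1/3$. Theorem 2 gives $R^*(\mathcal W_n)=1/4$ already for $n=4$.

## 4 A Geometric Analysis

The hard distributions lie very close to a flat on which the halfspaces change sign, at many different scales of distance. At most of these scales, a polynomial of bounded degree is dominated by one monomial in the normal coordinates. Its sign is then a parity, up to a factor that depends only on the position along the flat. This is the mechanism behind the example of Minsky and Papert [14].

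We must show that an arbitrary Borel kernel can do no better. It has two possible ways to escape.

First, the centres lie near the flat themselves, so their kernel functions might cancel on it. In the plane this does happen. The slope $(x_2-x_2')/(x_1-x_1')$ is wild, yet it is constant on pairs of points from one line. On larger flats it cannot happen.

**Lemma 4 (Rank lemma).** *Let $U,U'\subseteq\mathbb{R}^n$ be open and let $k$ be wild on $U\times U'$. Then $k$ is wild*

*(a) on $(E\cap U)\times(E'\cap U')$ for a generic pair of flats of given positive dimensions;*

*(b) on $(E\cap U)\times(E\cap U')$ for a generic flat of given dimension at least three.*

Second, a kernel of finite rank might use irregular features whose combinations vanish on hyperplanes for some non-polynomial reason. The next theorem excludes this.

**Theorem 5 (Restriction theorem).** *Let $U\subseteq\mathbb{R}^n$ be open and let $\rho:U\to\mathbb{R}^p$ be Borel and polynomially free. For each $e$ with $2\le e<n$, the map $\rho$ is polynomially free on $E\cap U$ for a generic flat $E$ of dimension $e$.*

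Algebra alone cannot give such a result. Let $\partial$ be a non-zero derivation of the field $\mathbb{R}$, which is necessarily not Borel. The functions $1,\partial x_1,\dots,\partial x_n$ satisfy no linear relation with polynomial coefficients on any open set. But applying $\partial$ to the equation of a hyperplane gives such a relation on that hyperplane.

The proof turns a Borel family of relations into a continuous one, then into a weakly differentiable one, and finally into a single polynomial relation. The first step follows the pattern of automatic continuity arguments [17]. The second uses the classical smoothing property of the Radon transform [15]. The third is an interpolation argument of the kind used in low-degree testing [18]. Timorin [22] proved related rigidity results for smooth maps that send lines into planes.

## 5 From Generalisation To Sparsity

In $\mathbb{R}^3$, a sample labelled by one halfspace always has a consistent expansion with four terms in the kernel $1+\langle x,x'\rangle$. A second halfspace changes this completely.

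**Corollary 6 (Density bound).** *There is an absolute constant $m_0$ with the following property. For every Borel kernel on $\mathbb{R}^n$, $n\ge3$, and every $m\ge m_0$, some sample of size $m$ labelled by a member of $\mathcal W_n$ has no consistent expansion on its inputs with at most $m/1000$ terms.*

*Proof.* Take the distribution of Theorem 2 on which all $m$-sparse expansions have error above $1/10$. Draw $m$ examples and put $d=\lfloor m/1000\rfloor$.

Fix $d$ indices and condition on those examples. The expansions about them form a space of dimension at most $d+1$. By the bound of [3], the probability that one of them is consistent with the other examples is at most

$$2\left(\frac{2em}{d+1}\right)^{d+1}2^{-(m-d)/20}.$$

After multiplication by $\binom md$ this is at most $\exp(-0.018\,m+o(m))$, which is below one for large $m$. □

**Corollary 7 (Dichotomy).** *Let $n\ge3$. The class $\mathcal C_n(F)$ is PAC-learnable by a kernel learner with some Borel kernel if and only if $F=\pm\chi_S$ for some $S$.*

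*Proof.* Parities have $\gamma=1$, so Theorem 3(b) and [3] give a PAC learner.

Any other $F$ is not affine over $\mathbb F_2$. Hence it takes the value $+1$ an odd number of times on some two-dimensional face of the cube. Fix the other inputs by constant affine functions. Away from the bounding hyperplanes, $\mathcal C_n(F)$ then contains $\mathcal W_n$ or the class of its complements.

On a finite set, replacing $f$ by $-f-\delta$ with small $\delta>0$ reverses every prediction. So Theorem 2 applies in both cases. □

The quadratic kernel learns $\mathcal W_3$ to any error above $1/4$, yet no Borel kernel learns it to an error below $1/8$. The equivalence of weak and strong learnability [19] therefore fails for kernel learners, even if the strong learner may use a different Borel kernel.

**Corollary 8 (No finite embedding).** *For every Borel map $\phi:\mathbb{R}^3\to\mathbb{R}^N$ and every $\varepsilon>0$, there are a target in $\mathcal W_3$ and a distribution on which every linear classifier in $\phi$ has error at least $1/8-\varepsilon$.*

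*Proof.* Apply Theorem 2 with $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $d=N$. On $X$, every affine function of $\phi$ agrees with an $N$-sparse expansion. □

## 6 Conclusion

For a Boolean function of $s$ halfspaces in dimension at least $s+3$, no fixed Borel kernel has a better distribution-free limit than the polynomial kernel. The obstacle is the dual representation itself. If centres could be placed anywhere, one point could encode the whole target, and a suitable Borel kernel would need only one term.

The results are compatible with universal consistency [21], which fixes the distribution first. They are also compatible with learning intersections of halfspaces under a margin assumption [13]. They show that some assumption of this kind is necessary.

The proof gives no quantitative bound on the margin or support size of the hard distributions. It does not cover kernels fitted to the data. The planar case is left open, as is the exact value of $R^*(\mathcal W_3)\in[1/8,1/4]$.

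## 7 Proofs

### 7.1 Proof of Lemma 1

(a) Suppose the functions are free, and expand the determinant in the entries involving $x_r$. By induction, the cofactor of $g_r(x_r)$ is non-zero for generic $x_1,\dots,x_{r-1}$. The determinant then vanishes only for a meagre set of $x_r$.

Conversely, suppose a non-trivial combination vanishes on a non-meagre set. It then vanishes generically on an open set $W$, so the determinant vanishes generically on $W^r$.

(b) A representation with $r$ terms on a sub-box makes the determinants of order $r+1$ vanish generically there.

Conversely, let $r$ be the least order at which the determinant vanishes on a non-meagre set. It vanishes generically on some box. Fix generic $x_a,x'_b$ in that box for $a,b<r$. Their minor is non-zero by minimality. The Schur complement formula now writes $k(x_r,x'_r)$, generically on a box, as a fixed bilinear form in $(k(x_r,x'_b))_{b<r}$ and $(k(x_a,x'_r))_{a<r}$. So $k$ has finite rank there. □

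### 7.2 Proof of Lemma 4

We first prove the following claim.

*If $\Phi:U\to\mathbb{R}^J$ has free components and $J\ge r^n$, then $r$ generic points of a generic line have linearly independent images.*

Suppose not. Let $t\le r$ be the least number of collinear points for which dependence occurs on a non-meagre set. Dependence is then generic on a box, and by minimality the last image lies in the span of the first $t-1$.

Fix those $t-1$ points and vary the last. We obtain an open set $W\subseteq U$ and an open set of directions with the following property. On a generic line in one of these directions, the images of generic points of $W$ lie in one space of dimension $t-1$. By minimality, $t-1$ generic points span that space.

Choose $n$ linearly independent generic directions from this set as coordinate axes. Take a generic $t\times\dots\times t$ grid in $W$. In each axis-parallel row, the last image lies in the span of the others. By induction on the number of indices equal to $t$, the image of the corner $(t,\dots,t)$ lies in the span of the $(t-1)^n$ images with all indices below $t$.

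Fix those $(t-1)^n$ points generically. The corner still ranges over a non-meagre set, on which $\Phi$ stays in a proper subspace of $\mathbb{R}^J$. This contradicts freeness and proves the claim.

Now let $k$ be wild on $U\times A'$, where $A'$ is open in any flat. By Lemma 1, the functions $k(\cdot,x'_b)$, $b\le r^n$, are free on $U$ for generic $x'_b\in A'$. Apply the claim and exchange quantifiers. For a generic line $l$ and every $r$, the generic $r\times r^n$ kernel matrix on $(l\cap U)\times A'$ has rank $r$. Hence $k$ is wild there.

Apply this conclusion once in each argument of $k$. By Lemma 1(b) and Kuratowski–Ulam, $k$ is wild on $(l\cap U)\times(l'\cap U')$ for a generic pair of lines.

In case (a), generic lines $l\subseteq E$ and $l'\subseteq E'$ form a generic pair. The same holds in case (b) with $E'=E$. Indeed, generic lines in $E$ are skew, and on skew pairs the map $(E,l,l')\mapsto(l,l')$ is a submersion.

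If $k$ had finite rank on a sub-box of $(E\cap U)\times(E'\cap U')$, it would have finite rank on generic pairs of lines through that sub-box. This is impossible. □

### 7.3 Proof of Theorem 5

It suffices to treat hyperplanes in dimension $n\ge3$. Smaller flats follow by induction, since Lemma 1(a) expresses polynomial freeness by countably many Borel determinant conditions, and a generic hyperplane of a generic flat is a generic flat.

Write $x=(u,w)\in\mathbb{R}^{n-1}\times\mathbb{R}$. The hyperplane with parameter $h=(a,b)$ consists of the points

$$x_h(u)=(u,\langle a,u\rangle+b).$$

Suppose the conclusion fails. By discarding components we may assume that $p$ is minimal. Thus $(\rho_1,\dots,\rho_{p-1})$ is polynomially free on a generic hyperplane, while $\rho$ fails to be so on a non-meagre set of hyperplanes.

**Step 1: a Borel family of relations.** Enumerate the products of a monomial in $u$ and a component of $\rho$ as $g_1,g_2,\dots$. By Lemma 1(a), there is a least $r$ such that $\det(g_i(x_h(u_j)))_{i,j\le r}$ vanishes on a non-meagre set of $(h,u_1,\dots,u_r)$. It vanishes generically on a box.

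Fix generic $u_1,\dots,u_{r-1}$ in this box and expand in the entries involving $u=u_r$. We obtain vectors $P_h$ of polynomials in $u$, of degree at most some $D$, such that

$$\langle P_h(u),\rho(x_h(u))\rangle=0\quad\text{for generic $(h,u)$ in a box.} \tag{7.1}$$

By minimality of $r$, we have $P_h\ne0$ for generic $h$. The coefficients of $P_h$ are polynomials in the values $\rho(x_h(u_j))$, $j<r$.

Each function $w\mapsto\rho(u_j,w)$ is continuous when restricted to some comeagre set $G_j$. Put

$$\Gamma=\{h:\ \langle a,u_j\rangle+b\in G_j\text{ for all }j<r\}.$$

Then $h\mapsto P_h$ is continuous on $\Gamma$.

**Step 2: continuity.** Let $h(x,a)$ be the hyperplane of slope $a$ through $x=(u,w)$, and put $v(x,a)=P_{h(x,a)}(u)$. The change of variables $(h,u)\leftrightarrow(x,a)$ is a homeomorphism. Work in a box of pairs $(x,a)$ on which (7.1) holds generically and $u\notin\{u_1,\dots,u_{r-1}\}$.

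For *every* $x$ in this box,

$$h(x,a)\in\Gamma\quad\text{for generic }a. \tag{7.2}$$

This is because the height of $h(x,a)$ over $u_j$ is $w+\langle a,u_j-u\rangle$, a non-constant affine function of $a$.

Let $t$ be least such that $v(x,a_1),\dots,v(x,a_{t+1})$ are dependent on a non-meagre set. Since $v\neq0$ generically, $t\ge1$. Dependence is generic on some box. Let $W$ and $\Theta$ be the factors of that box for $x$ and $a_{t+1}$.

By minimality of $t$, for each $x$ in a comeagre set $W_0\subseteq W$ there is a $t$-dimensional space $V(x)$ with two properties. It contains $v(x,a)$ for generic $a\in\Theta$, and $t$ generic such vectors span it. By (7.1) we may also assume that $\rho(x)\perp V(x)$ on $W_0$.

Choose a generic $(x^\circ,a_1^\circ,\dots,a_t^\circ)\in W\times\Theta^t$. Its hyperplanes lie in $\Gamma$ and its vectors are independent. By continuity on $\Gamma$, it has a neighbourhood $W'\times\Theta_1\times\dots\times\Theta_t\subseteq W\times\Theta^t$ in which the vectors $v(x,a_i)$ are independent whenever all $h(x,a_i)$ lie in $\Gamma$.

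Let $x\in W'$ be arbitrary, and let $x_j\to x$ with $x_j\in W_0\cap W'$. By (7.2) and Baire's theorem, we can choose $a_i\in\Theta_i$ such that

$$h(x,a_i)\in\Gamma,\qquad h(x_j,a_i)\in\Gamma,\qquad v(x_j,a_i)\in V(x_j)\quad\text{for all }i,j.$$

The bases $(v(x_j,a_i))_i$ converge to the independent vectors $(v(x,a_i))_i$. So $V(x_j)$ converges in the Grassmannian. This holds for every such sequence, and therefore $V$ extends from $W_0\cap W'$ to a continuous map on $W'$.

Let $\Pi(x)$ be the orthogonal projection onto $V(x)^\perp$. It is continuous on $W'$. Moreover,

$$\Pi(x)\rho(x)=\rho(x),\qquad \Pi(x_h(u))P_h(u)=0 \tag{7.3}$$

hold for generic $x\in W'$ and for generic $(h,u)$ in a suitable product of balls $H\times A$. We choose these balls so that the points $x_h(u)$ stay in a compact subset of $W'$.

**Step 3: a transport equation.** For vectors $S,T$ of polynomials in $u$, define

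$$B_h(S,T)=\int_A\langle S(u),\Pi(x_h(u))T(u)\rangle\,du .$$

This form is positive semidefinite and continuous in $h$. Its null space is

$$\mathcal N_h=\{T:\ \Pi(x_h(u))T(u)=0\text{ for all }u\in A\},$$

which is closed under multiplication by polynomials.

For generic $h$, equation (7.3) has two consequences. First, $0\ne P_h\in\mathcal N_h$. By continuity, $B_h$ is therefore singular on vectors of degree at most $D$ for *all* $h\in H$. Second, every $T\in\mathcal N_h$ satisfies $\langle T,\rho\rangle=0$ generically on $x_h(A)$. By minimality of $p$, a non-zero such $T$ has non-zero last component.

Positive definiteness is an open condition. So we may shrink $H$ until the following holds for all $h\in H$:

$$T\in\mathcal N_h,\quad \deg T\le 2D+1,\quad T_p=0\quad\Longrightarrow\quad T=0. \tag{7.4}$$

Shrink $H$ again, around a point where the rank of $B_h$ in degree at most $D$ is largest. Cramer's rule now gives a non-zero $Q_h\in\mathcal N_h$ of degree at most $D$ for all $h\in H$. Its coefficients are fixed polynomials in the entries of $B_h$.

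Each entry of $B_h$ is a Radon transform

$$\mathcal Rg(a,b)=\int g(u,\langle a,u\rangle+b)\,du$$

of a bounded function $g$ with compact support. The Fourier transform of $\mathcal Rg$ in $b$ is $\hat g(-\omega a,\omega)$, and a change of variables gives

$$\iint|\omega|^{n-1}\,|\hat g(-\omega a,\omega)|^2\,da\,d\omega=\|\hat g\|_2^2<\infty .$$

Since $n\ge3$ and $\hat g$ is bounded, $\partial_b\mathcal Rg$ is locally square integrable. Write $u^i$ for the $i$th coordinate of $u$. The identity

$$\partial_{a_i}\mathcal Rg=\partial_b\mathcal R(u^ig)$$

is immediate for smooth $g$. By $L^1$ approximation it holds for our $g$ in the sense of distributions.

Thus the entries of $B_h$, and with them the coefficients of $Q_h$, are continuous and have locally square integrable weak derivatives. The product rule applies to such functions.

For each monomial vector $T$, differentiate $B_h(Q_h,T)=0$ in $a_i$, and differentiate $B_h(Q_h,u^iT)=0$ in $b$. For almost every $h$ this gives

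$$\begin{aligned}
B_h(\partial_{a_i}Q_h,T)+(\partial_bB_h)(Q_h,u^iT)&=0,\\
B_h(u^i\partial_bQ_h,T)+(\partial_bB_h)(Q_h,u^iT)&=0.
\end{aligned}$$

Subtracting shows that $S=\partial_{a_i}Q_h-u^i\partial_bQ_h$ lies in $\mathcal N_h$. Let $q_h$ be the last component of $Q_h$. By (7.4), we have $q_h\ne0$ and $q_hS-S_pQ_h=0$.

Pass to balls $H'\subseteq H$ and $A'\subseteq A$ on which $q_h(u)$ never vanishes. For each fixed $u\in A'$, the last identity says that

$$(\partial_{a_i}-u^i\partial_b)\,\frac{Q_h(u)}{q_h(u)}=0\qquad(i<n)$$

weakly in $h\in H'$. The quotient is continuous, and these $n-1$ directions span the changes of $h$ that keep $x_h(u)$ fixed. Therefore, for $h,h'\in H'$ and $u\in A'$,

$$x_h(u)=x_{h'}(u)\quad\Longrightarrow\quad Q_h(u)\text{ and }Q_{h'}(u)\text{ are parallel.} \tag{7.5}$$

**Step 4: one polynomial relation.** Fix $(a,b)\in H'$ and $u^\circ\in A'$, and put $h_\tau=(a,b+\tau)$. Choose $2D+1$ hyperplanes $h^j\in H'$ through $x_{h_0}(u^\circ)$ whose slope differences $a^j-a$ are non-zero and pairwise non-parallel. The hyperplanes $h_\tau$ and $h^j$ meet over

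$$C_j(\tau)=\{u:\langle a^j-a,u-u^\circ\rangle=\tau\}.$$

For small $\tau$, the sets $C_j(\tau)$ are distinct hyperplanes of $\mathbb{R}^{n-1}$ that meet $A'$.

Consider the following conditions on a vector $T$ of degree at most $D$:

$$T\wedge Q_{h^j}=0\ \text{ on }C_j(\tau),\qquad j=1,\dots,2D+1.$$

They form a homogeneous linear system whose coefficients are polynomials in $\tau$. By (7.5), $Q_{h_\tau}$ is a non-zero solution for every small $\tau$. The system therefore has a non-zero solution $T_\tau$ that is polynomial in $\tau$.

On $C_j(\tau)\cap A'$, both $T_\tau$ and $Q_{h_\tau}$ are parallel to the non-zero vector $Q_{h^j}$. So $T_\tau\wedge Q_{h_\tau}$ vanishes on $2D+1$ hyperplanes. It has degree at most $2D$, and hence it is zero. It follows that $\Pi(x_{h_\tau}(u))T_\tau(u)=0$ for $u\in A'$ and small $\tau$.

Put $P(u,w)=T_{w-\langle a,u\rangle-b}(u)$. This is a non-zero vector of polynomials on $\mathbb{R}^n$ with $\Pi P=0$ on an open set. By (7.3), $\langle P,\rho\rangle=0$ generically on that set. This contradicts the polynomial freeness of $\rho$. □

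### 7.4 The Hard Distributions

Fix $k$, $d\geq1$ and $0<\varepsilon<1/2$, and put $N=\lceil d/\varepsilon\rceil$.

**Patches.** The boxes on which $k$ has finite rank or is wild cover a dense open subset of $\mathbb{R}^n\times\mathbb{R}^n$. For $N$ generic collinear points, all ordered pairs of distinct points lie in this subset. So there are disjoint balls $U_1,\dots,U_N$, centred on a line, such that $k$ has finite rank or is wild on each $U_i\times U_j$ with $i\ne j$. We call the balls *patches*, and we call $U_j$ *tame* or *wild* for $U_i$ accordingly.

For each $i$, list the constant $1$ and the factors $g_a(x)$ arising from all patches tame for $U_i$. Inside any open subset of $U_i$, choose a ball and a sublist $\rho$ such that every listed function is generically, on that ball, a combination of $\rho$ with rational functions as coefficients. Choose them so that $\rho$ is as short as possible.

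Then $\rho$ is polynomially free on the ball. Otherwise a relation would hold generically on a smaller ball and eliminate one member. After removing the zeros of the denominators, such balls cover a dense open subset of $U_i$.

Move the $N$ centres to a generic collinear tuple in these dense open sets, and shrink the patches. We now have polynomially free maps $\rho^i$ on $U_i$, polynomials $q_i>0$ on $U_i$, and a degree bound $D$, such that generically

$$q_i(x)=\langle P^i(x),\rho^i(x)\rangle,\qquad q_i(x)k(x,x')=\langle P^i_{x'}(x),\rho^i(x)\rangle. \tag{7.6}$$

Here $x\in U_i$, the point $x'$ lies in a patch tame for $U_i$, and the polynomial vectors have degree at most $D$.

Choose affine coordinates in which the centres lie on the first axis. Let $G\subseteq\mathbb{R}^n\times\mathbb{R}^n$ be a comeagre Borel set on which, wherever they are defined, the identities (7.6) hold and the functions $k(x,x')$ and $\rho^i(x)$ are continuous. By intersecting its translates, we may assume that $G$ is invariant under $\mathbb Q^{2n}$.

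**Flats and cells.** We use flats of a codimension $\kappa$ specified below, written as graphs $w=\psi(u)$ over the first $n-\kappa$ coordinates. The *normal coordinates* of such a flat are $\nu=w-\psi(u)\in\mathbb{R}^\kappa$.

A *cell* is an open part of a flat inside one patch. It carries a label function $Y$ on $\{\pm1\}^\kappa$. We also fix a distribution $\mu$ on $\{\pm1\}^\kappa$. There are three settings.

- **(I)** For Theorem 3(a), let $\kappa=s$ and take one flat $E$ meeting all patches. The cells are the sets $E\cap U_i$. We put $Y=F$ and let $\mu$ attain the minimum in (2.1).
- **(II)** For Theorem 2 with $n\ge4$, let $\kappa=1$ and let $\mu$ be uniform. Take hyperplanes $E,E'$ close to two distinct hyperplanes through the first axis, so that each meets every patch on both sides of the other. In each patch, $E$ carries two cells. On the positive side of $E'$ put $Y(\sigma)=\sigma$, and on the negative side put $Y=-1$.
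- **(III)** For Theorem 2 with $n=3$, proceed as in (II), but let $E'$ carry two cells per patch as well, with the roles of the planes exchanged.

Choose the flats generically. Then $G$ is comeagre in the product of any two of them, equal or not. By Theorem 5, each $\rho^i$ is polynomially free on the cells in $U_i$.

Call a cell in $U_j$ *visible* from a cell in $U_i$ if $U_j$ is wild for $U_i$ and, in setting (III), the two cells lie on different planes. By Lemma 4, the kernel is wild on the product of a cell with any cell visible from it. Part (b) of that lemma is used in (I) and (II), and part (a) in (III).

**Base points.** Put $K=\binom{D+\kappa}{\kappa}$ and $\Lambda=\lceil K^2/\varepsilon\rceil$. For each cell and each exponent $\lambda\in\{1,\dots,\Lambda\}^\kappa$, choose a *group* of $M$ base points $\bar x_t$ in the cell. The whole configuration is chosen generically, and $M$ is fixed below. In particular, all pairs of base points from different patches lie in $G$.

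For a cell in $U_i$, and a set $T$ of at most $d$ base points from patches wild for $U_i$, define

$$\Psi_T(x)=\Big(\big(u^\zeta\rho^i(x)\big)_{|\zeta|\le D},\ \big(q_i(x)k(x,\bar x)\big)_{\bar x\in T}\Big).$$

These vectors have dimension at most some $J$ that does not depend on $M$.

Call a non-zero coefficient vector $\theta$ *regular* if either all its $T$-coordinates vanish, or it has a non-zero coordinate at a point of a visible cell. We claim that

$$\text{for regular }\theta,\ \ \langle\theta,\Psi_T(\bar x_t)\rangle=0\text{ for fewer than $J$ points of each group in the cell.} \tag{7.7}$$

If the $T$-coordinates vanish, this follows from Lemma 1(a) and polynomial freeness.

Otherwise, let $\bar x\in T$ be a visible point with non-zero coordinate, and take any $J$ points of the group. Vanishing at all of them would put the column $(q_i(\bar x_t)k(\bar x_t,\bar x))_t\in\mathbb{R}^J$ in the span of at most $J-1$ other columns, none of which depends on $\bar x$. By wildness and Lemma 1, the $J$ functions $k(\bar x_t,\cdot)$ are free on the cell of $\bar x$. So only a meagre set of $\bar x$ has this property. The property is a Borel rank condition, and there are finitely many such conditions. Kuratowski–Ulam gives (7.7).

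**Signs.** A *pattern* on a group is a vector $\xi_t=\operatorname{sign}\langle\theta,\Psi_T(\bar x_t)\rangle$, for any $T$ and any $\theta$. By Sauer's lemma, the number of patterns is at most

$$(4N\Lambda^\kappa M+1)^d(M+1)^J,$$

which is polynomial in $M$.

Attach independent signs $\sigma_t\sim\mu$ to the base points. For fixed $\xi$ and $S$, the events $\xi_t\chi_S(\sigma_t)\ne Y(\sigma_t)$ are independent. Each has probability at least $\frac12(1-|\mathbf E_\mu[Y\chi_S]|)$.

By Hoeffding's inequality and a union bound, we can fix $M\ge KJ/\varepsilon$ and signs such that

$$\frac1M\big|\{t:\xi_t\chi_S(\sigma_t)\ne Y(\sigma_t)\}\big|\ \ge\ \frac{1-|\mathbf E_\mu[Y\chi_S]|}{2}-\varepsilon \tag{7.8}$$

for every group, every pattern $\xi$ and every $S\subseteq\{1,\dots,\kappa\}$.

**The supports.** For $\eta=\frac12,\frac13,\dots$, move each base point with exponent $\lambda$ to

$$x_t^\eta=\bar x_t+\big(0;\ \sigma_{t,1}\eta^{\lambda_1},\dots,\sigma_{t,\kappa}\eta^{\lambda_\kappa}\big).$$

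Let $X_\eta$ be the set of these points. For small $\eta$ they are distinct and remain in their patches. The shifts are rational, so pairs from different patches remain in $G$.

In (I), the target is $F(\operatorname{sign}\nu_1,\dots,\operatorname{sign}\nu_s)$. In (II) and (III), it is the intersection of the positive sides of $E$ and $E'$. For small $\eta$, the point $x_t^\eta$ lies on no bounding hyperplane and has label $Y(\sigma_t)$.

**Lemma 9 (Parity lemma).** *For each $\eta$, let $f_\eta$ be a $d$-sparse expansion on $X_\eta$. There is a subsequence along which at least $(1-\varepsilon)N$ patches have the following property.*

*For one of the flats carrying cells, and for all but an $\varepsilon$-fraction of the exponents $\lambda$, there is a set $S$ such that every group with this patch, flat and exponent has a pattern $\xi$ with*

$$\operatorname{sign}f_\eta(x_t^\eta)=\xi_t\,\chi_S(\sigma_t)$$

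*at all but $\varepsilon M$ of its points.*

*Proof.* Merge repeated centres, and pass to a subsequence on which the centres have fixed base points. At least $N-d\geq(1-\varepsilon)N$ patches contain no centre. Let $U_i$ be one of them, and let $T$ consist of the base points of the centres in patches wild for $U_i$.

If $T\neq\emptyset$, pass to a subsequence on which a fixed $\bar x^*\in T$ has the largest absolute coefficient among the points of $T$. In setting (III), choose the plane that does not carry $\bar x^*$. In all other cases choose $E$.

Substitute (7.6) for the constant term and the tame centres, and expand the polynomials in the normal coordinates of the chosen flat. At the points of $X_\eta\cap U_i$ we obtain

$$q_i(x)f_\eta(x)=\sum_{|\beta|\le D}\nu^\beta\,\langle\theta^\eta_\beta,\Psi^\eta_T(x)\rangle, \tag{7.9}$$

where $\Psi_T^\eta$ is $\Psi_T$ with the shifted centres. The $T$-coordinates of $\theta_0^\eta$ are the corresponding coefficients of $f_\eta$. Those of the other $\theta_\beta^\eta$ are zero. By continuity on $G$,

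$$\Psi_T^\eta(x_t^\eta)\longrightarrow\Psi_T(\bar x_t).$$

Pass to a subsequence on which each $\theta^\eta_\beta$ is always zero or never zero, and discard the zero terms. If none remains, then $f_\eta$ vanishes on $X_\eta\cap U_i$, and $S=\emptyset$ with the constant pattern proves the assertion.

Otherwise, pass to a further subsequence on which

$$\frac{\theta^\eta_\beta}{\|\theta^\eta_\beta\|}\to\hat\theta_\beta,\qquad \frac{\ln\big(\|\theta^\eta_\beta\|/\|\theta^\eta_{\beta'}\|\big)}{\ln\eta}\to e_{\beta\beta'}\in[-\infty,\infty].$$

Each $\hat\theta_\beta$ is regular. Indeed, if it has a non-zero $T$-coordinate, then its coordinate at the visible point $\bar x^*$ is non-zero.

Call $\lambda$ *tied* if $\langle\lambda,\beta-\beta'\rangle+e_{\beta\beta'}=0$ for some $\beta\ne\beta'$. At most $K^2\Lambda^{\kappa-1}\le\varepsilon\Lambda^\kappa$ exponents are tied.

For an untied $\lambda$, the ratio of any two of the magnitudes $\|\theta_\beta^\eta\|\eta^{\langle\lambda,\beta\rangle}$ tends to zero or infinity. So one index $\beta$ dominates all the others. Divide (7.9) by its magnitude. At each point with this flat and exponent, the right-hand side then tends to

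$$\sigma_t^{\beta}\,\langle\hat\theta_\beta,\Psi_T(\bar x_t)\rangle .$$

By (7.7), this limit is non-zero at all but $J\le\varepsilon M$ points of each group. Take $S=\{j:\beta_j\text{ is odd}\}$, and let $\xi$ be the pattern of $\hat\theta_\beta$.

There are finitely many patches and points, so one subsequence serves them all. □

### 7.5 Proof of Theorems 2 and 3(a)

For each $\eta$, let $f_\eta$ minimise the error under the uniform distribution on $X_\eta$ among all $d$-sparse expansions on $X_\eta$. Take a small $\eta$ from the subsequence of Lemma 9. By (7.8), the error of $f_\eta$ on every group covered by that lemma is at least

$$\frac{1-|\mathbf E_\mu[Y\chi_S]|}{2}-2\varepsilon .$$

In setting (I), we have $|\mathbf E_\mu[F\chi_S]|\le\gamma(F)$ for every $S$. The lemma covers a fraction at least $(1-\varepsilon)^2$ of the groups. Hence

$$R[f_\eta]\ge\frac{1-\gamma(F)}2-3\varepsilon .$$

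In settings (II) and (III), the same $S$ applies to both cells of the chosen flat in a given patch. If $S=\emptyset$, the correlation $\mathbf E_\mu[Y\chi_S]$ is zero on the cell with $Y(\sigma)=\sigma$. If $S=\{1\}$, it is zero on the cell with $Y=-1$. So at least half of the covered groups have error at least $1/2-2\varepsilon$.

The covered groups form a fraction at least $(1-\varepsilon)^2$ of all groups in (II), and at least half of that in (III). This gives

$$R[f_\eta]\ge\tfrac14-3\varepsilon\ \text{ in (II)},\qquad R[f_\eta]\ge\tfrac18-3\varepsilon\ \text{ in (III)}.$$

Since $f_\eta$ is a minimiser, these bounds hold for every $d$-sparse expansion on $X_\eta$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □
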